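\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{\bf Learning Sparse Dynamical Systems from a Single Trajectory at the Optimal Rate for the Disturbance Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the identification of a stable linear system with $p$ states and inputs, and at most $k$ nonzero parameters per state, from one trajectory of length $T$. The known guarantees for the Lasso give an element-wise error of order $T^{-1/2}$. They detect parameters of size $\Psi_{\min}$ after a learning time proportional to $\Psi_{\min}^{-2}$. We give a polynomial-time estimator that adapts to the unknown distribution of the disturbance and needs no incoherence condition. It returns valid error bars for every sub-Gaussian distribution. If the distribution is also log-concave and $\Psi_{\min}$ is at least inverse polynomial in $p$, it recovers the sparsity pattern from
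$O\big(k^2\log p+k\log p/\cH(\sqrt k\,\Psi_{\min})\big)$ samples. Here $\cH(r)$ is the squared Hellinger distance between the standardized distribution and its shift by $r$. We prove that the second term is necessary for each such distribution, even when the distribution is known. For uniform disturbances, the error is of order $\sqrt k\log(pT)/T$, and the learning time drops from the earlier $k^2\log p/\Psi_{\min}^2$ to $k^2\log p+\sqrt k\log p/\Psi_{\min}$.
\end{abstract}

\section{Introduction}

Power grids, traffic networks, and sensor arrays have many states, each of which is driven by only a few others. Such a system can rarely be restarted, so its model must be learned from one running experiment. The model must also come with error bars if it is to be used for robust control. Fattahi, Matni, and Sojoudi~\cite{FMS} showed that the Lasso meets both requirements. Under a mutual incoherence condition, it finds the sparsity pattern after a learning time that is logarithmic in the dimension, and its element-wise error decays as $T^{-1/2}$.

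That guarantee describes the disturbance by a single variance-like parameter, which is adequate for Gaussian noise. Physical disturbances, however, are often bounded, saturated, or quantized. The extreme residuals then carry far more information than the second moments used by the Lasso. For small dense systems with bounded noise, this is known to permit errors of order $1/T$~\cite{Li,Zeng}. This paper determines how much can be gained for large sparse systems when the shape of the disturbance distribution is unknown.

\textbf{Main contributions:} We replace the variance in the guarantee of~\cite{FMS} by a measure of how easily a shift of the disturbance can be detected. One polynomial-time estimator attains the resulting bound for all sub-Gaussian distributions, without mutual incoherence. Its error is at most of order $\sqrt{\log(pT)/T}$ in every case, and it is polynomially smaller when the distribution has a sharp edge or an atom. We also prove a lower bound for each individual sub-Gaussian log-concave distribution. For weak couplings, the two bounds match in the dimension, the sparsity, the coupling strength, and the distribution.

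\textbf{Paper organization:} Section~\ref{sec:problem} describes the model. Section~\ref{sec:main} gives the estimator and its guarantee, relates them to earlier work, and states the lower bound. Section~\ref{sec:examples} evaluates the bounds for specific disturbances, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\noindent\textbf{Notation:} The spectral norm of a matrix $M$ is $\|M\|$, and its $j$th column is $M_{:j}$. The norms $\|\cdot\|_1$, $\|\cdot\|_\infty$, and $\|\cdot\|_F$ are element-wise. The symbols $c_1,c_2,\dots$ are fixed positive universal constants, and $c$ is one whose value may change between occurrences. A centered random variable $\xi$ is sub-Gaussian with parameter $\eta$ if $\E e^{t\xi}\le e^{t^2\eta^2/2}$ for all real $t$.

\section{Problem Statement}\label{sec:problem}

We consider the closed-loop system
\begin{equation}\label{eq:sys}
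x(t+1)=Ax(t)+Bu(t)+w(t),\qquad u(t)=K_0x(t)+v(t),
\end{equation}
with state $x(t)\in\mathbb R^n$, input $u(t)\in\mathbb R^m$, disturbance $w(t)$, a known controller $K_0$, and a user-defined input noise $v(t)$. Put
\[
p=n+m,\qquad z(t)=\begin{bmatrix}x(t)\\u(t)\end{bmatrix},\qquad \Psi^*=\begin{bmatrix}A&B\end{bmatrix}^\top,\qquad F=A+BK_0 .
\]
The task is to estimate $\Psi^*$ and its sparsity pattern from $z(0),\dots,z(T)$. The smallest magnitude of a nonzero element of $\Psi^*$ is denoted by $\Psi_{\min}$.

\begin{assumption}\label{as}
The following conditions hold.
\begin{enumerate}
\item (Noise) The coordinates of $w(t)$ and $v(t)$, $t\in\mathbb Z$, are independent and centered, and their distributions do not depend on $t$. Each is sub-Gaussian with parameter $\eta$ and has variance at least $\sigma^2>0$.
\item (Stability) For some $C\ge1$ and $0<\rho<1$, the matrices $F^h$, $F^hB$, $K_0F^h$, and $K_0F^hB$ have spectral norm at most $C\rho^h$ for all $h\ge0$. The trajectory is stationary.
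\item (Sparsity) Every column of $\Psi^*$ has at most $k$ nonzero elements, where $1\le k\le p$.
\end{enumerate}
\end{assumption}

The estimator may use the bounds $k,\eta,\sigma,C,\rho$ and the variances of $v$. It has no other knowledge of the distributions of the $w_j$, which may differ from one state to another. We write
\[
\kappa_0=\frac{C\eta}{\sigma},\qquad \kappa=\frac{\kappa_0}{1-\rho},
\]
and note that $C$ and $\eta/\sigma$ both lie in $[1,\kappa_0]$.

The main theorem of~\cite{FMS} concerns the Lasso for the model~\eqref{eq:sys}. In place of a lower bound on the variances, it imposes three conditions on the stationary covariance of $z(t)$, one of which is mutual incoherence. With the constants in these conditions and $C,\rho,\eta$ held fixed, it states that
\begin{equation}\label{eq:old}
T\gtrsim\frac{k^2\log(p/\delta)}{\Psi_{\min}^2}
\quad\Longrightarrow\quad
\text{correct sparsity pattern and }\ \|\hat\Psi-\Psi^*\|_\infty\lesssim\sqrt{\frac{\log(p/\delta)}{T}}
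\end{equation}
with probability at least $1-\delta$. The statement is the same for Gaussian, uniform, and Bernoulli disturbances. This leads to the question studied here:

\vspace{2mm}
{\it What is the sample complexity for a given disturbance distribution, and can an efficient estimator attain it without knowing the distribution?}

\section{Main Results}\label{sec:main}

The answer is expressed through the following two quantities.

\begin{definition}
The \textbf{monotone information} of a random variable $w$ at scale $r>0$ is
\begin{equation}\label{eq:J}
J(r)=\sup_{\phi}\Big\{2\,\E[\phi(w+r)-\phi(w)]-\E\phi(w+r)^2-\E\phi(w)^2\Big\},
\end{equation}
where $\phi$ ranges over the nondecreasing functions for which the expectations are finite. If $w$ has a density $f$, its \textbf{Hellinger modulus} is
\[
\cH(r)=\int\big(\sqrt{f(x-r)}-\sqrt{f(x)}\big)^2dx .
\]
For $w=w_j(t)$, these are denoted by $J_j$ and $\cH_j$.
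\end{definition}

Linear test functions and the inequality $\pm2y-y^2\le1$ show that
\begin{equation}\label{eq:Jbasic}
\frac{r^2}{2\eta^2+r^2}\le J_j(r)\le2 .
\end{equation}
The left side has the correct order for Gaussian noise, whereas $J_j(r)$ has order $r$ for uniform noise and small $r$. For every log-concave density, $\cH\le J\le2\cH$ (Lemma~\ref{l:lc}).

The estimator starts from the Lasso and repeatedly halves the error of each column. At each stage, it learns a nonlinearity that is sensitive to shifts of the current size, applies it to the residuals, and correlates the result with the most recent noise. The nonlinearities come from the following class.

\begin{definition}
Let $g(x)=\frac12\big(1+\frac{x}{1+|x|}\big)$ and $\mathcal A_r=\{lr:\ l\in\mathbb Z,\ |l|\le5(1+\eta/r)^2\}$. The class $\Phi_r$ of \textbf{scores at scale $r$} consists of the functions
\[
\varphi(x)=\sum_{a\in\mathcal A_r}\pi_a\,g\Big(\frac{x-a}{r}\Big)
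\quad\text{and}\quad
\varphi(x)=-\sum_{a\in\mathcal A_r}\pi_a\,g\Big(\frac{a-x}{r}\Big),
\qquad \pi_a\ge0,\quad \sum_a\pi_a\le1 .
\]
\end{definition}

Fix a failure probability $\delta\in(0,1/2]$ and a finest resolution $\eps_{\min}\in(0,1]$, whose default value is $1/T$. Define
\begin{gather*}
L=\log\frac{pT}{\delta\eps_{\min}},\qquad G=c_1\kappa^4,\qquad N_0=\lceil c_2\kappa_0^2G^2kL\rceil,\qquad
\eps_s=\frac{2^{-s}}{\sqrt k},\qquad r_s=2^{-s}G\sigma,\\
\Gamma=\begin{bmatrix}I&0\\K_0&I\end{bmatrix},\qquad \|\theta\|_\Gamma=\max\{\|\theta\|_\infty,\|\Gamma^\top\theta\|_\infty\}.
\end{gather*}

\noindent\textbf{Pilot estimate:} With $T_0=\lceil T/2\rceil$ and $\lambda=c_3\kappa\sigma\eta\sqrt{L/T}$, compute
\[
\tilde\Psi\in\arg\min_\Psi\ \frac1{2T_0}\sum_{t=0}^{T_0-1}\|x(t+1)-\Psi^\top z(t)\|_2^2+\lambda\|\Psi\|_1 .
\]
Let $\hat D$ be the following $p\times p$ diagonal matrix. For $i\le n$, $\hat D_{ii}$ is the larger of $\sigma^2$ and the mean squared residual of state $i$ in this fit. The other diagonal elements are the variances of $v$. Set
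\[
\hat\zeta(t)=\begin{bmatrix}x(t)-\tilde\Psi^\top z(t-1)\\ u(t)-K_0x(t)\end{bmatrix}.
\]

\noindent\textbf{Refinement of column $j$:} Place the times $T_0+1,T_0+3,\dots$ that are smaller than $T$ in a queue. Each column uses its own copy of this queue. Start with $\theta=\tilde\Psi_{:j}$ and $s=0$, and let $y(t)=x_j(t+1)-\theta^\top z(t)$ be the residual of the current $\theta$. While $2\eps_s>\eps_{\min}$, perform the following stage.
\begin{enumerate}
\item (Selection) For $N=N_0,2N_0,4N_0,\dots$, remove the next $N$ times from the queue and maximize the sum over these times of
\[
r_s\varphi'(y(t))-\varphi(y(t))^2
\]
over $\varphi\in\Phi_{r_s}$. Accept the first $N$ for which the maximum is at least $N_0$, together with a maximizer $\varphi$.
\item (Correction) Remove the next $N$ times and, summing over them, compute
\[
\hat\beta=\hat D^{-1}\frac{\sum_t\hat\zeta(t)\varphi(y(t))}{\sum_t\varphi'(y(t))},\qquad \bar\theta=\theta+\Gamma^{-\top}\hat\beta .
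\]
\item (Projection) Replace $\theta$ by a vector of least $\ell_1$-norm in $\{\theta':\|\theta'-\bar\theta\|_\Gamma\le\eps_s/4\}$, and increase $s$ by one.
\end{enumerate}
The loop also ends if the queue is too short for a requested removal. With the final $\theta$ and $s$, obtain $\hat\Psi_{:j}$ by setting to zero the elements of $\theta$ of magnitude at most $\eps_s$. Report the error bar $\hat\eps_j=2\eps_s$.

\vspace{2mm}
Each selection consists of two convex quadratic programs, and each projection is a linear program. Ties are broken by a fixed rule. The running time is polynomial in $p$, $T$, and $1/\eps_{\min}$.

\begin{theorem}\label{thm:main}
There are universal constants $c_1,\dots,c_5$ with the following property. Suppose that Assumption~\ref{as} holds and that
\begin{equation}\label{eq:burn}
T\ge c_4\,\kappa^{10}k^2L .
\end{equation}
Then, with probability at least $1-\delta$, the following statements hold for all columns $j$.
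\begin{enumerate}
\item (Valid error bar) $\|\hat\Psi_{:j}-\Psi^*_{:j}\|_\infty\le\hat\eps_j$.
\item (Sparsity recovery) Every zero of $\Psi^*_{:j}$ is a zero of $\hat\Psi_{:j}$. Every element of $\Psi^*_{:j}$ of magnitude greater than $\hat\eps_j$ is detected with the correct sign.
\item (Size of the error) $\hat\eps_j\le\eps$ for every $\eps\ge\eps_{\min}$ that satisfies
\begin{equation}\label{eq:T}
T\ge c_5\,N_0\sum_{s\ge0:\ 2\eps_s>\eps}\frac1{J_j(r_s)} .
\end{equation}
\end{enumerate}
\end{theorem}

In particular, the whole sparsity pattern is recovered if statement~3 applies to every column with $\eps=\Psi_{\min}/2$. The sum in~\eqref{eq:T} has a simple bound in two general cases.

\begin{corollary}\label{cor}
Take $\eps_{\min}=1/T$, so that $L\le2\log(pT/\delta)$, and let $0<\eps\le1$. Each of the following conditions implies~\eqref{eq:burn} and gives $\hat\eps_j\le\eps$ on the event of Theorem~\ref{thm:main}.
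\begin{enumerate}
\item (Arbitrary distribution) $\displaystyle T\ge c_6\Big(\kappa^{11}k^2L+\frac{\kappa_0^4L}{\eps^2}\Big)$.
\item (Log-concave distribution) $w_j$ has a log-concave density and
$\displaystyle T\ge c_6\,\kappa^{10}\Big(k^2L+\frac{kL}{\cH_j(\sigma\sqrt k\,\eps)}\Big)$.
\end{enumerate}
\end{corollary}

The first case turns the product $k^2\Psi_{\min}^{-2}$ in~\eqref{eq:old} into the sum $k^2+\Psi_{\min}^{-2}$. It also gives an error of order $\kappa_0^2\sqrt{L/T}$, which does not involve $\rho$. The second case is the main improvement, because it can change the exponent of $\Psi_{\min}$ in the learning time and the exponent of $T$ in the error.

\begin{remark}
These gains have three costs relative to~\cite{FMS}. Every disturbance coordinate must have positive variance. The logarithm $L$ contains $T$, which changes only constants if $T$ is polynomial in $p$. Finally, the initial learning time~\eqref{eq:burn} has a higher power of $C/(1-\rho)$ than the fourth power in~\cite{FMS}. We have not optimized this power.
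\end{remark}

\subsection{Comparison to prior art}

The result of~\cite{FMS} extends that of Bento, Ibrahimi, and Montanari~\cite{BIM} for autonomous Gaussian systems. Guarantees for sparse autoregressions under other assumptions appear in~\cite{BM,HLL,WLT}. Deshpande, Javanmard, and Mehrabi~\cite{DJM} correct the Lasso with predictable weights. For Gaussian autoregressions, they obtain element-wise inference when $k$ is small compared with $\sqrt T/\log p$, and the first case of Corollary~\ref{cor} is close to their result. All of these rates scale as $T^{-1/2}$. The dependence on the stability margin, raised in~\cite{FMS,TZMP}, is a separate question that we do not settle.

The closest faster rates concern bounded noise. Li et al.~\cite{Li} show that set-membership estimation converges at the rate $1/T$, up to logarithms, when the disturbance has enough mass near the boundary of its support. Zeng, Yu, and Ozay~\cite{Zeng} show that this rate is optimal and that least squares does not attain it. These results are for unstructured systems and need a learning time polynomial in $p$. Yi and Neykov~\cite{YN} obtain fast rates for sparse regression with independent samples and uniform noise, using a loss designed for that noise. Theorem~\ref{thm:main} gives element-wise bounds from one trajectory and requires no choice of noise family.

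Several ingredients of the estimator come from earlier work. Correcting a pilot estimate with a learned score is the classical method of adaptive estimation~\cite{Bickel,Kreiss}, developed for fixed dimension and finite Fisher information. The selection step is Hyv\"arinen's score matching~\cite{Hyv}, and its restriction to monotone scores follows Feng, Kao, Xu, and Samworth~\cite{Feng}. Smoothing the score at a sample-dependent scale is used by Gupta et al.~\cite{Gupta}. Using pilot residuals in place of past disturbances goes back at least to~\cite{HR}, and the projection is of Dantzig type~\cite{CT}.

Hellinger rates also have precedents for independent data. The $\rho$-estimators of~\cite{BBS} attain them up to logarithms in regression, but come without a polynomial-time algorithm. Adaptive fast rates for a scalar location are studied in~\cite{KXZ,CV}. To our knowledge, an efficient adaptive estimator with element-wise Hellinger rates for sparse dynamical systems is new, as is the matching threshold for sparsity recovery below.

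\subsection{Optimality for each distribution}

We next show that the Hellinger term in Corollary~\ref{cor} is necessary. The noise distributions are fixed in advance and revealed to the estimator.

\begin{theorem}\label{thm:lower}
Let $p\ge17$, $1\le k\le\sqrt p$, and $0<\psi\le1/(2\sqrt k)$. Fix any noise distributions as in Assumption~\ref{as} that have unit variances and for which $w_1$ has a log-concave density. Suppose that
\[
1\le T\le\frac{c_7}{\eta^3}\cdot\frac{k\log p}{\cH_1(\sqrt k\,\psi)} .
\]
Then every estimator misidentifies the sparsity pattern with probability at least $1/2$ on some system that satisfies Assumption~\ref{as} with $K_0=0$, $C=1$, $\rho=1/2$, and $\Psi_{\min}=\psi$.
\end{theorem}

The systems in the proof have diagonal stationary covariances with elements in $[1,5/4]$. They therefore also satisfy the conditions of~\cite{FMS}. The theorem applies to estimation as well, since an $\ell_\infty$-error below $\psi/2$ would reveal the sparsity pattern.

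To compare the two bounds, fix $\eta$, take $\delta=1/4$, $C=\sigma=1$, and $\rho=1/2$, and let all $w_j$ share one log-concave density of unit variance. Suppose that $k\le\sqrt p$ and $p^{-10}\le\Psi_{\min}\le k^{-3/2}/2$. Lemma~\ref{l:lc} and~\eqref{eq:Jbasic} show that $1/\cH(\sqrt k\Psi_{\min})$ is at least $k$ and at most polynomial in $p$, and that $\cH(r/2)\ge\cH(r)/9$. The term $k^2L$ is then dominated and $L$ has order $\log p$. Hence the minimax learning time for sparsity recovery is
\begin{equation}\label{eq:sharp}
T\asymp\frac{k\log p}{\cH(\sqrt k\,\Psi_{\min})},
\end{equation}
with constants that depend only on $\eta$. The same estimator attains it for all of these distributions.

\section{Examples}\label{sec:examples}

In this section, $\kappa$ and the distribution are fixed. Substituting the classical orders of $\cH$ (see~\cite{IH}) into~\eqref{eq:sharp} gives the following table. The bound~\eqref{eq:old} is $k^2\log p/\Psi_{\min}^2$ in every row.

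\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Disturbance & Order of $\cH(r)$ & Optimal learning time\\
\hline
Gaussian & $r^2$ & $\log p/\Psi_{\min}^2$\\
Triangular & $r^2\log(1/r)$ & $\log p\big/\big(\Psi_{\min}^2\log\frac1{\sqrt k\Psi_{\min}}\big)$\\
Semicircular & $r^{3/2}$ & $k^{1/4}\log p/\Psi_{\min}^{3/2}$\\
Uniform or truncated Gaussian & $r$ & $\sqrt k\log p/\Psi_{\min}$\\
\hline
\end{tabular}
\end{center}

In the last row, Corollary~\ref{cor} also gives an element-wise error of order $\sqrt k\log(pT/\delta)/T$.

Theorem~\ref{thm:main} gives fast rates without log-concavity as well. Take $\eps_{\min}=\eps\le1$. Suppose first that $w_j\le b$ almost surely and that $\PP(w_j>b-r)\gtrsim r^\alpha$ for small $r$, where $\alpha>0$. The test function $\phi(x)=\mathbf 1\{x>b\}$ gives $J_j(r)\ge\PP(w_j>b-r)$. The sum in~\eqref{eq:T} is then bounded by a geometric series, and accuracy $\eps$ is reached when
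\[
T\gtrsim k^2L+k^{1-\alpha/2}L\,\eps^{-\alpha}.
\]
Neither $b$ nor $\alpha$ needs to be known.

Suppose next that $\PP(w_j=b)=q>0$, as for Bernoulli, quantized, or saturated disturbances. The test function $\phi(x)=\frac q2\mathbf 1\{x>b\}$ gives $J_j(r)\ge q^2/2$ at all scales. It is then enough that
\[
T\gtrsim k^2L+q^{-2}kL\log(2/\eps).
\]
The learning time is thus polylogarithmic in $1/\Psi_{\min}$, although our bound on the running time remains polynomial in $1/\Psi_{\min}$.

\section{Conclusions}\label{sec:conclusion}

The learning time of a sparse linear system depends on the shape of its disturbance distribution. We gave a polynomial-time estimator that learns the relevant features of this shape from the trajectory and reports valid error bars. For sub-Gaussian log-concave disturbances and weak couplings, its learning time is optimal up to a constant factor. We have not proved optimality outside the log-concave class. It also remains open whether the initial term $k^2L$ can be reduced to $kL$ while keeping these rates.

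\appendix

\section{Proof of Theorem~\ref{thm:main}}

The constant $c_3$ is fixed in Lemma~\ref{l:pilot}. The constants $c_1,c_2,c_4$ are then taken sufficiently large. In the proof of the theorem and its lemmas, $c$ does not depend on these three.

Define
\[
\zeta(t)=\begin{bmatrix}w(t-1)\\v(t)\end{bmatrix},\qquad D=\E\,\zeta(t)\zeta(t)^\top,\qquad \bar z(t)=z(t)-\Gamma\zeta(t).
\]
Let $\cG_t$ be the $\sigma$-field generated by $w(t')$ for $t'\le t-2$ and $v(t')$ for $t'\le t-1$, and let $\E_t$ denote expectation given $\cG_t$. The vectors $z(t-1)$ and $\bar z(t)$ are $\cG_t$-measurable. The coordinates of $\zeta(t)$ and $w(t)$ are independent of each other and of $\cG_t$, and they are $\cG_{t+2}$-measurable. This is why the queue contains every second time. Since $\|K_0\|\le C$, both $\Gamma$ and $\Gamma^{-1}$ have norm at most $2C$.

A \emph{block} is an arithmetic progression $\cI\subseteq\{0,\dots,T\}$ with step $2$ and $N\ge kL$ elements. The next two lemmas contain all that we need from stability.

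\begin{lemma}\label{l:traj}
With probability at least $1-\delta/4$, the following hold for both $z^\circ=z$ and $z^\circ=\bar z$ and for every block $\cI$.
\begin{enumerate}
\item[(a)] $\|\sum_{t\in\cI}z^\circ(t)\|_\infty\le c\kappa\sigma\sqrt{NL}$.
\item[(b)] For every $\theta$ with $\|\theta\|_2+\|\theta\|_1/\sqrt k\le1$, one can write $\theta^\top z^\circ(t)=\kappa\sigma(\alpha_t+\alpha_t')$ with
\begin{equation}\label{eq:split}
\sum_{t\in\cI}\alpha_t^4\le cN,\qquad \sum_{t\in\cI}(\alpha_t')^2\le ckL .
\end{equation}
In particular, $\sum_{t\in\cI}(\theta^\top z^\circ(t))^2\le c\kappa^2\sigma^2N$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:pilot}
Under~\eqref{eq:burn}, with probability at least $1-\delta/4$, the errors $E_i=\tilde\Psi_{:i}-\Psi^*_{:i}$ satisfy, for all $i\le n$,
\[
\|E_i\|_2\le c\kappa^3\sqrt{kL/T},\qquad \|E_i\|_1\le4\sqrt k\|E_i\|_2,\qquad |D_{ii}/\hat D_{ii}-1|\le0.01 .
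\]
\end{lemma}

These lemmas are proved in Appendices~\ref{p:traj} and~\ref{p:pilot}. The vector $d(t)=\hat\zeta(t)-\zeta(t)$ is $\cG_t$-measurable for $t>T_0$. Its input coordinates vanish, and $d_i(t)=-E_i^\top z(t-1)$ for $i\le n$. On the events of the two lemmas, every block taken from the queue therefore satisfies
\begin{equation}\label{eq:d}
\sum_{t\in\cI}d_i(t)^2\le c\kappa^8\sigma^2kL\frac NT,\qquad
\Big|\sum_{t\in\cI}d_i(t)\Big|\le c\kappa^4k\sqrt{L/T}\,\sigma\sqrt{NL}\le\sigma\sqrt{NL}.
\end{equation}

We now fix a column $j$, put $\theta^*=\Psi^*_{:j}$, and write $Pf=\E f(w_j(t))$ for a fixed function $f$. Call $f:\mathbb R\to[0,1]$ \emph{regular} at scale $r$ if $f(x+h)\le(1+2|h|/r)^2f(x)$ for all $x,h$. Applying this inequality in both directions gives
\begin{equation}\label{eq:reg}
|f(x+h)-f(x)|\le4\big(|h|/r+h^2/r^2\big)f(x).
\end{equation}
The \emph{basic functions} at scale $r$ are $g'(\frac{x-a}r)$, $g(\frac{x-a}r)g(\frac{x-a'}r)$, and $g(\frac{a-x}r)g(\frac{a'-x}r)$, for $a,a'\in\mathcal A_r$. For $\varphi\in\Phi_r$, each of $r\varphi'$ and $\varphi^2$ is a nonnegative combination of basic functions with total weight at most one.

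\begin{lemma}\label{l:score}
The following hold for every $r>0$.
\begin{enumerate}
\item[(a)] The basic functions are regular, and hence so are $r\varphi'$ and $\varphi^2$ for every $\varphi\in\Phi_r$. Moreover,
\[
|\varphi(x+h)-\varphi(x)|\le8\big(|h|/r+h^2/r^2\big)\,r\varphi'(x).
\]
\item[(b)] Some $\varphi\in\Phi_r$ satisfies $P(r\varphi'-2\varphi^2)\ge J_j(r)/c$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{p:score}. We also use a standard martingale inequality.

\begin{lemma}\label{l:mart}
Fix a block $\cI$ and $\nu>0$. Let $X_t$ be integrable and $\cG_{t+2}$-measurable. Let $q_t=\frac12\E_t[X_t^2e^{\nu|X_t|}]$, or let $q_t$ be a $\cG_t$-measurable upper bound on $X_t^2/2$. Conditionally on $\cG_{\min\cI}$, with probability at least $1-2e^{-\ell}$,
\[
\Big|\sum_{t\in\cI}(X_t-\E_tX_t)\Big|\le\nu\sum_{t\in\cI}q_t+\frac\ell\nu .
\]
\end{lemma}
\begin{proof}
We have $\log\E_te^{\pm\nu(X_t-\E_tX_t)}\le\nu^2q_t$. For the first choice of $q_t$, this follows from $\log y\le y-1$ and $e^x-1-x\le x^2e^{|x|}/2$. For the second, it is Hoeffding's lemma. Apply Markov's inequality to the two resulting exponential supermartingales.
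\end{proof}

The event that the algorithm starts a block at time $t$ belongs to $\cG_t$. On this event, $N,s,\theta,\hat D$, and any previously accepted score are $\cG_t$-measurable. Lemma~\ref{l:mart} can thus be applied to that block with these quantities held fixed. We apply it to each basic function in a selection block, and at most $3p+1$ times in a correction block, as specified below.

Every executed stage has $r_s\ge G\sigma\eps_{\min}/2\ge\eta\eps_{\min}$, so there are at most $c\eps_{\min}^{-4}$ basic functions. Over all columns, there are at most $cnT(p+\eps_{\min}^{-4})$ applications. With $\ell=cL$, they all succeed with probability at least $1-\delta/2$. The \emph{good event} is the intersection of this event with those of Lemmas~\ref{l:traj} and~\ref{l:pilot}, and it has probability at least $1-\delta$. We never condition on it. It is used only to bound the resulting sums pathwise.

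Call $\theta$ \emph{$\eps$-accurate} if $\Delta=\theta^*-\theta$ satisfies
\[
\|\Delta\|_\Gamma\le\eps,\qquad \|\Delta\|_1\le2k\eps .
\]
Consider a stage that begins with an $\eps$-accurate $\theta$, where $\eps=\eps_s$ and $r=r_s=G\sigma\sqrt k\,\eps$. Put $\beta=\Gamma^\top\Delta$ and $\vartheta=\kappa/G=1/(c_1\kappa^3)$. The residual is
\[
y(t)=w_j(t)+\Delta^\top\bar z(t)+\beta^\top\zeta(t).
\]
Let $V_t=|\Delta^\top\bar z(t)|/r$. We have $\|\Delta\|_2^2\le\|\Delta\|_1\|\Delta\|_\infty\le2k\eps^2$. Hence, on the good event, every block of the stage satisfies
\begin{equation}\label{eq:small}
\|\beta\|_\infty\le\eps,\qquad \frac{\eta\|\beta\|_2}r\le3\vartheta,\qquad
V_t\le4\vartheta(|\alpha_t|+|\alpha_t'|),\qquad \sum_{t\in\cI}V_t^2\le c\vartheta^2N,
\end{equation}
with $\alpha_t,\alpha_t'$ as in~\eqref{eq:split}.

Let $f$ be a basic function in a selection block, or let $f=r\varphi'$ in a correction block. By~\eqref{eq:reg} and the independence of $w_j(t)$,
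\[
|\E_tf(y(t))-Pf|\le c(\vartheta+V_t+V_t^2)Pf .
\]
Sum this bound using~\eqref{eq:small}, and apply Lemma~\ref{l:mart} to $X_t=f(y(t))$ with $\nu=0.01$, for which $q_t\le\E_tX_t$. For large $c_1$, we obtain
\begin{equation}\label{eq:avg}
\Big|\sum_{t\in\cI}\E_tf(y(t))-NPf\Big|\le0.01\,NPf,\qquad
\Big|\sum_{t\in\cI}f(y(t))-NPf\Big|\le0.03\,NPf+cL .
\end{equation}

\begin{proposition}\label{p:select}
On the good event, suppose that stage $s$ begins with an $\eps_s$-accurate $\theta$. Then any accepted pair $(N,\varphi)$ satisfies, with $\omega=P(r\varphi')$,
\begin{equation}\label{eq:accept}
N\omega\ge N_0/2,\qquad P\varphi^2\le2\omega .
\end{equation}
Moreover, a selection block of size $N\ge cN_0/J_j(r)$ is always accepted.
\end{proposition}
\begin{proof}
Taking nonnegative combinations extends the second bound in~\eqref{eq:avg} to $r\varphi'$ and $\varphi^2$, simultaneously for all $\varphi\in\Phi_r$. Acceptance therefore implies
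\[
N_0\le1.03\,N\omega-0.97\,NP\varphi^2+cL .
\]
For large $c_2$ we have $cL\le N_0/10$, and~\eqref{eq:accept} follows. Conversely, the objective at the score of Lemma~\ref{l:score}(b) is at least $0.97\,NP(r\varphi'-2\varphi^2)-cL$. This exceeds $N_0$ when $N\ge cN_0/J_j(r)$.
\end{proof}

\begin{proposition}\label{p:halve}
On the good event, if stage $s$ begins with an $\eps_s$-accurate $\theta$ and is completed, then it ends with an $\eps_{s+1}$-accurate $\theta$.
\end{proposition}
\begin{proof}
We first show that $\|\bar\theta-\theta^*\|_\Gamma\le\eps/4$. Since $\bar\theta-\theta^*=\Gamma^{-\top}(\hat\beta-\beta)$, this amounts to
\begin{equation}\label{eq:goal}
|a^\top(\hat\beta-\beta)|\le\eps/4\quad\text{for every column $a$ of $I$ or of $\Gamma^{-1}$.}
\end{equation}
Fix such a column. It satisfies $|a^\top\beta|\le\|\Delta\|_\Gamma\le\eps$ and $\|a\|_2\le2C$. At most one of its first $n$ coordinates is nonzero. If there is one, it equals $1$, and we call its index $i$. Put $b=\hat D^{-1}a$, so that $\|b\|_2\le2C/\sigma^2$ and $|b_i|\le1/\sigma^2$.

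Write $\varphi_t=\varphi(y(t))$ and $X_t=b^\top\zeta(t)\varphi_t$. The numerator of $a^\top\hat\beta$ is $Z_1+Z_2+Z_3+Z_4$, where
\begin{align*}
Z_1&=\sum_t\E_tX_t, & Z_2&=\sum_t(X_t-\E_tX_t),\\
Z_3&=b_i\sum_td_i(t)\,\E_t\varphi_t, & Z_4&=b_i\sum_td_i(t)(\varphi_t-\E_t\varphi_t).
\end{align*}
The sums run over the correction block, and $Z_3=Z_4=0$ if there is no index $i$. We compare each term with
\[
U=\frac{\eps N\omega}{r}=\frac{N\omega}{G\sigma\sqrt k}.
\]

\emph{The term $Z_1$.} Fix $t$ and a coordinate $l$. Put $h=\beta_l\zeta_l(t)$ and $y^{(l)}=y(t)-h$. Given $\cG_t$, the variable $y^{(l)}$ is independent of $\zeta_l(t)$. Applying~\eqref{eq:reg} to $r\varphi'$ and integrating gives
\[
|\varphi_t-\varphi(y^{(l)})-h\varphi'(y^{(l)})|\le4|h|\big(|h|/r+h^2/r^2\big)\varphi'(y^{(l)}).
\]
Let $\gamma_t=\E_t\varphi'(y(t))$ and $\gamma_t^{(l)}=\E_t\varphi'(y^{(l)})$. Recall that $\zeta_l(t)$ is centered and that $\eta|\beta_l|/r\le3\vartheta$. The last display and~\eqref{eq:reg} yield, respectively,
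\[
\big|\E_t[\zeta_l(t)\varphi_t]-D_{ll}\beta_l\gamma_t^{(l)}\big|\le\frac{c\eta^3\beta_l^2}{r}\gamma_t^{(l)},\qquad
|\gamma_t-\gamma_t^{(l)}|\le\frac{c\eta|\beta_l|}{r}\gamma_t^{(l)}\le\frac12\gamma_t^{(l)} .
\]
Thus $|\E_t[\zeta_l(t)\varphi_t]-D_{ll}\beta_l\gamma_t|\le c\eta^3\beta_l^2\gamma_t/r$. Multiplying by $|b_l|$ and summing over $l$ gives
\[
|\E_tX_t-b^\top D\beta\,\gamma_t|\le\frac{c\eta^3}{r}\|b\|_2\|\beta\|_2\|\beta\|_\infty\gamma_t\le c\kappa^2\vartheta\,\eps\gamma_t\le0.01\,\eps\gamma_t .
\]
The matrices $\hat D$ and $D$ agree on the input coordinates, so Lemma~\ref{l:pilot} gives $|b^\top D\beta-a^\top\beta|\le0.01\eps$. By~\eqref{eq:avg}, $\sum_t\gamma_t$ is within $1\%$ of $N\omega/r$. Hence
\[
|Z_1-a^\top\beta\,N\omega/r|\le0.04\,U .
\]

\emph{The term $Z_2$.} Apply Lemma~\ref{l:mart} with $\nu=\sqrt{L/(N\omega)}/(\eta\|b\|_2)$. By~\eqref{eq:accept}, $\nu\eta\|b\|_2\le1$. Since $|\varphi|\le1$ and $\varphi^2$ is regular,
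\[
q_t\le P\varphi^2\cdot\E_t\Big[(b^\top\zeta(t))^2e^{\nu|b^\top\zeta(t)|}\Big(1+2V_t+\frac{2|\beta^\top\zeta(t)|}{r}\Big)^2\Big]
\le c\,\omega\,\eta^2\|b\|_2^2(1+V_t^2).
\]
The last step uses H\"older's inequality and the sub-Gaussian parameters $\eta\|b\|_2$ and $\eta\|\beta\|_2\le r$ of the two linear forms. By~\eqref{eq:small} and~\eqref{eq:accept},
\begin{equation}\label{eq:Z2}
|Z_2|\le\frac{c\kappa_0}{\sigma}\sqrt{N\omega L}=c\kappa_0G\sqrt{\frac{kL}{N\omega}}\;U\le\frac{c}{\sqrt{c_2}}\,U .
\end{equation}

\emph{The term $Z_3$.} Write $\E_t\varphi_t=P\varphi+R_t$. Since $|P\varphi|\le\sqrt{2\omega}$, the second bound in~\eqref{eq:d} shows that $P\varphi$ contributes at most $c\sqrt{N\omega L}/\sigma$. This is bounded as in~\eqref{eq:Z2}. Next, Lemma~\ref{l:score}(a) and~\eqref{eq:small} give
\[
|R_t|\le\min\{2,\,c\omega(\vartheta+V_t+V_t^2)\}
\le c\omega(\vartheta+V_t+\vartheta^2\alpha_t^2)+c\min\{1,\omega\vartheta^2(\alpha_t')^2\}.
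\]
Using $\min\{1,x\}^2\le x$, the bounds~\eqref{eq:split}, and $kL\le N\omega$, we get
\[
\sum_tR_t^2\le c\omega^2\vartheta^2N+c\omega\vartheta^2kL\le c\omega^2\vartheta^2N .
\]
The Cauchy--Schwarz inequality,~\eqref{eq:d}, and~\eqref{eq:burn} now yield
\[
\Big|b_i\sum_td_i(t)R_t\Big|\le\frac{c\kappa^4\vartheta}{\sigma}\sqrt{\frac{kL}T}\,N\omega=c\kappa^5k\sqrt{\frac LT}\;U\le\frac{c}{\sqrt{c_4}}\,U .
\]

\emph{The term $Z_4$.} Apply Lemma~\ref{l:mart} to $d_i(t)\varphi_t$, with $q_t=d_i(t)^2/2$ and $\nu=1/(\kappa^4\sigma\sqrt k)$. By~\eqref{eq:d} and $N\le T$,
\[
|Z_4|\le\frac{c\kappa^4\sqrt k\,L}{\sigma}=\frac{c\kappa^4GkL}{N\omega}\,U\le\frac{c}{c_1c_2}\,U .
\]

For large $c_1,c_2,c_4$, the numerator of $a^\top\hat\beta$ is therefore within $0.1\,U$ of $a^\top\beta\,N\omega/r$. By~\eqref{eq:avg} and~\eqref{eq:accept}, its denominator is within $4\%$ of $N\omega/r$. Hence $|a^\top(\hat\beta-\beta)|\le0.14\,\eps/0.96$, which proves~\eqref{eq:goal}.

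It follows that $\theta^*$ is feasible in the projection step. Let $\theta^+$ be the new iterate, let $\Delta^+=\theta^*-\theta^+$, and let $S$ be the support of $\theta^*$. The triangle inequality gives $\|\Delta^+\|_\Gamma\le\eps/2$. The inequality $\|\theta^+\|_1\le\|\theta^*\|_1$ gives $\|\Delta^+_{S^c}\|_1\le\|\Delta^+_S\|_1$, so $\|\Delta^+\|_1\le2k\cdot\eps/2$.
\end{proof}

\noindent{\it Proof of Theorem~\ref{thm:main}:} We work on the good event. Lemma~\ref{l:pilot} and~\eqref{eq:burn} give $\|E_j\|_\Gamma\le2C\|E_j\|_2\le1/\sqrt k$ and $\|E_j\|_1\le2\sqrt k$. The pilot column is thus $\eps_0$-accurate. By Proposition~\ref{p:halve} and induction, the final $\theta$ and $s$ satisfy $\|\theta-\theta^*\|_\infty\le\eps_s$. Thresholding at $\eps_s$ removes all elements outside the true support, keeps every element whose true magnitude exceeds $2\eps_s$, and leaves an error of at most $2\eps_s$. This proves statements~1 and~2.

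By Proposition~\ref{p:select} and $J_j\le2$, stage $s$ never requests a block larger than $cN_0/J_j(r_s)$. The selection blocks double in size, so the whole stage requests at most three times that many elements. The queue has at least $T/5$ elements. For large $c_5$, condition~\eqref{eq:T} therefore guarantees that all stages with $2\eps_s>\eps$ are completed. This proves statement~3.\qed

\section{Proofs of Corollary~\ref{cor} and Theorem~\ref{thm:lower}}

Both proofs use the following facts, which are verified in Appendix~\ref{p:lc}. We write $f_h(x)=f(x-h)$.

\begin{lemma}\label{l:lc}
Let $f$ be a log-concave density with variance $\sigma_f^2$, and let $r>0$.
\begin{enumerate}
\item[(a)] $\cH(r)\le J(r)\le2\cH(r)$ and $\cH(r)\le2r/\sigma_f$.
\item[(b)] $1/\cH(tr)\le1/2+1/(t\cH(r))$ for $t\ge1$, and $\cH(h)\le(1+|h|/r)^2\cH(r)$ for all real $h$.
\item[(c)] If $\sigma_f=1$ and $r\le1/2$, there is a density $q$ such that, for all real $h$,
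\[
\mathrm{KL}(f_h\,\|\,q)\le c(1+|h|/r)^3\,\cH(r).
\]
\end{enumerate}
\end{lemma}

\noindent{\it Proof of Corollary~\ref{cor}:} The constants $c_1,\dots,c_5$ are now fixed and may be absorbed into $c$. We have $N_0\le c\kappa_0^2G^2kL\le c\kappa^{10}kL$. Every scale in~\eqref{eq:T} satisfies $r_s>G\sigma\sqrt k\,\eps/2$.

For the first case,~\eqref{eq:Jbasic} gives $1/J_j(r)\le3\max\{1,\eta^2/r^2\}$. At most $1+\log_2G\le c\kappa$ scales satisfy $r_s\ge\eta$. The remaining terms are bounded by a geometric series with sum at most $c\eta^2/(G^2\sigma^2k\eps^2)$. The right side of~\eqref{eq:T} is thus at most $c\kappa^{11}kL+c\kappa_0^4L/\eps^2$.

For the second case, put $r=\sigma\sqrt k\,\eps$, and suppose that the sum has $s^*\ge1$ terms. In increasing order, its scales are at least $r,2r,4r,\dots$. By Lemma~\ref{l:lc}(a) and (b), the sum is at most $s^*/2+2/\cH_j(r)$. Moreover,
\[
s^*\le2^{s^*-1}\le\frac2{\sqrt k\,\eps}\le\frac4{\cH_j(r)} .
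\]
The sum is therefore at most $4/\cH_j(r)$.

Finally, either condition implies $T\ge1/\eps$, that is, $\eps\ge\eps_{\min}$. In the second case this uses $\cH_j(r)\le2\sqrt k\,\eps$.\qed

\vspace{2mm}
\noindent{\it Proof of Theorem~\ref{thm:lower}:} Put $r=\sqrt k\,\psi\le1/2$. For each $k$-element set $S\subseteq\{2,\dots,p\}$, consider the system
\[
x_1(t+1)=\psi\sum_{i\in S}z_i(t)+w_1(t),\qquad x_i(t+1)=w_i(t)\quad(2\le i\le n),\qquad u(t)=v(t).
\]
It has $\|A\|,\|B\|\le1/2$, so it satisfies Assumption~\ref{as} with the stated constants. Its stationary covariance is $\mathrm{diag}(1+r^2,1,\dots,1)$.

The pairs $\big((z_i(t))_{i\ge2},\,x_1(t+1)\big)$, $-1\le t\le T-1$, are independent and identically distributed. They determine the observed trajectory apart from $(z_i(T))_{i\ge2}$, which is independent noise whose distribution does not depend on $S$. We may thus give the estimator these $T+1\le2T$ pairs.

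Let $f$ be the density of $w_1$, and take $q$ from Lemma~\ref{l:lc}(c). Consider the reference distribution under which the first component of each pair is unchanged and the second is drawn independently from $q$. It does not depend on $S$. The shift $h=\psi\sum_{i\in S}z_i(t)$ is sub-Gaussian with parameter $\eta r$, and $\eta\ge1$. Hence the divergence of one pair from the reference is
\[
\E\,\mathrm{KL}(f_h\,\|\,q)\le c\eta^3\cH_1(r).
\]
When $S$ is uniformly distributed, its mutual information with the data is consequently at most $cT\eta^3\cH_1(r)$. By Fano's inequality, the average error probability is at least
\[
1-\frac{cT\eta^3\cH_1(r)+\log2}{\log\binom{p-1}k}.
\]
We have $\binom{p-1}k\ge16$ and $\log\binom{p-1}k\ge k\log\frac{p-1}k\ge\frac14k\log p$. The displayed bound is therefore at least $1/2$ when $c_7$ is small enough.\qed

\section{Proof of Auxiliary Lemmas}

\subsection{Proof of Lemma~\ref{l:traj}}\label{p:traj}

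Let $\xi(t)$ stack $w(t)$ and $v(t)$. By stationarity, $z(t)=\sum_{h\ge0}\Xi_h\xi(t-h)$, where
\[
\Xi_0=\begin{bmatrix}0&0\\0&I\end{bmatrix},\qquad
\Xi_{h+1}=\begin{bmatrix}F^h&F^hB\\K_0F^h&K_0F^hB\end{bmatrix},\qquad
\sum_{h\ge0}\|\Xi_h\|\le1+\frac{2C}{1-\rho}\le\frac{3C}{1-\rho}.
\]
The process $\bar z$ has the same representation, with $\Xi_0$ and the first block column of $\Xi_1$ set to zero. For fixed unit vectors $\theta$ and $(a_t)$, the sum $\sum_ta_t\theta^\top z^\circ(t)$ is a linear form in the noise coordinates. By the triangle inequality over $h$, its coefficient vector has norm at most $3C/(1-\rho)$. The sum is thus sub-Gaussian with parameter $3\kappa\sigma$. Part (a) follows by a union bound over the coordinates and the at most $(T+1)^2$ blocks.

For part (b), fix $q$ times in a block and $k$ coordinates, and consider the $q\times k$ matrix of the corresponding values $z_i^\circ(t)$. Its norm is at most twice the maximum of its bilinear form over $1/4$-nets of the two unit spheres. These nets can be chosen with at most $9^q$ and $9^k$ points. The squared norm is therefore at most $c\kappa^2\sigma^2(q+k+\ell)$ with probability at least $1-e^{-\ell}$.

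Take $\ell=q\log(eN/q)+ckL$ and a union bound over the blocks, the values of $q$, the $\binom Nq$ sets of times, and the $\binom pk$ sets of coordinates. On the resulting event, the following holds for every block and every $k$-sparse unit vector $\theta$. If $Y_1\ge\dots\ge Y_N$ are the ordered values of $(\theta^\top z^\circ(t))^2/(\kappa\sigma)^2$, then
\[
\sum_{l\le q}Y_l\le c_0\big(q\log(eN/q)+kL\big)\qquad\text{for all }1\le q\le N,
\]
where $c_0$ is universal.

Let $q$ be the largest index with $Y_q>2c_0\log(eN/q)$, or let $q=0$ if there is none. If $q\ge1$, then $c_0q\log(eN/q)\le qY_q/2\le\frac12\sum_{l\le q}Y_l$, and so $\sum_{l\le q}Y_l\le2c_0kL$. The remaining values satisfy
\[
\sum_{l>q}Y_l^2\le4c_0^2\sum_{l\le N}\log^2(eN/l)\le cN .
\]
Assign the $q$ values of $\theta^\top z^\circ(t)/(\kappa\sigma)$ of largest magnitude to $\alpha'$ and the others to $\alpha$. This proves~\eqref{eq:split} for $k$-sparse unit vectors.

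For a general $\theta$, sort its elements by magnitude and cut them into consecutive groups of $k$. This writes $\theta$ as a sum of $k$-sparse vectors whose $\ell_2$-norms add up to at most $\|\theta\|_2+\|\theta\|_1/\sqrt k$. The triangle inequalities in $\ell_4$ and $\ell_2$ then give~\eqref{eq:split}. The final claim follows from the Cauchy--Schwarz inequality and $kL\le N$.\qed

\subsection{Proof of Lemma~\ref{l:pilot}}\label{p:pilot}

We use the Hanson--Wright inequality~\cite{RV} in the following form. If $\xi$ has independent centered coordinates with sub-Gaussian parameter $\eta$, and $Q$ is a fixed matrix, then
\[
|\xi^\top Q\xi-\E\,\xi^\top Q\xi|\le c\eta^2\big(\|Q\|_F\sqrt\ell+\|Q\|\ell\big)
\]
with probability at least $1-2e^{-\ell}$. It extends to our infinite noise sequence by truncating the past and passing to the limit.

Let $X$ and $W$ have rows $z(t)^\top$ and $w(t)^\top$ for $0\le t<T_0$. Put $M=X^\top X/T_0$ and $M^*=\E M$, and note that $\E X^\top W=0$. By the proof of Lemma~\ref{l:traj}, each column of $X$ is the image of the noise sequence under a linear map of norm at most $3C/(1-\rho)$. For a column of $W$, the norm is $1$. The inner product of two columns is a quadratic form of rank at most $T_0$, so $\|Q\|_F\le\sqrt{T_0}\|Q\|$. A union bound gives, with probability at least $1-\delta/4$,
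\[
\|M-M^*\|_\infty\le c\kappa^2\sigma^2\sqrt{\frac LT},\qquad
\frac{\|X^\top W\|_\infty}{T_0}\le\frac\lambda2,\qquad
\max_{i\le n}\Big|\frac{\|W_{:i}\|_2^2}{T_0}-D_{ii}\Big|\le c\eta^2\sqrt{\frac LT},
\]
provided that $c_3$ is large enough.

Fix $i$, write $E=E_i$, and let $S$ be the support of $\Psi^*_{:i}$. Comparing the Lasso objective at $\tilde\Psi_{:i}$ and $\Psi^*_{:i}$ gives
\[
0\le E^\top ME\le3\lambda\|E_S\|_1-\lambda\|E_{S^c}\|_1 .
\]
Hence $\|E\|_1\le4\sqrt k\|E\|_2$. Since $\bar z(t)$ and $\zeta(t)$ are independent, $M^*\succeq\Gamma D\Gamma^\top\succeq\mu I$ with $\mu=\sigma^2/(4C^2)$. By~\eqref{eq:burn}, $16k\|M-M^*\|_\infty\le\mu/2$. Therefore
\[
\frac\mu2\|E\|_2^2\le E^\top ME\le3\lambda\sqrt k\,\|E\|_2,
\]
and $\|E\|_2\le6\lambda\sqrt k/\mu\le c\kappa^3\sqrt{kL/T}$.

It also follows that $E^\top ME\le c\kappa^5\sigma^2kL/T$. The root mean squared residual differs from $\|W_{:i}\|_2/\sqrt{T_0}$ by at most $(E^\top ME)^{1/2}$. By~\eqref{eq:burn} and $D_{ii}\ge\sigma^2$, the mean squared residual is thus within $0.5\%$ of $D_{ii}$. Taking its maximum with $\sigma^2$ cannot increase this error, which proves the last claim.\qed

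\subsection{Proof of Lemma~\ref{l:score}}\label{p:score}

(a) We have $g'(x)=\frac12(1+|x|)^{-2}$. The inequality $1+|x|\le(1+|h|)(1+|x+h|)$ gives $g'(x+h)\le(1+|h|)^2g'(x)$. Next, $g'=2g^2$ on $(-\infty,0]$ and $g'\le2g^2$ on $[0,\infty)$, so $1/g$ is $2$-Lipschitz. Since $g\le1$, this gives $g(x+h)\le(1+2|h|)g(x)$. The basic functions are therefore regular.

For the increment bound, suppose first that $|h|\le(1+|x|)/2$. Then $g'\le4g'(x)$ between $x$ and $x+h$, so $|g(x+h)-g(x)|\le4|h|g'(x)$. Otherwise,
\[
|g(x+h)-g(x)|\le1=2(1+|x|)^2g'(x)\le8h^2g'(x).
\]
Rescaling and taking nonnegative combinations completes part (a).

(b) Write $w=w_j(t)$ and $J=J_j(r)$. Clipping $\phi$ to $[-1,1]$ does not decrease the objective in~\eqref{eq:J}. This objective is also the sum of its values at $\max\{\phi,0\}$ and $\min\{\phi,0\}$. Hence it is at least $J/3$ at some nondecreasing $\phi$ with values in $[0,1]$ or in $[-1,0]$.

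The second case reduces to the first on replacing $w$ by $-w$ and $\phi(x)$ by $-\phi(r-x)$, because $\Phi_r$ is closed under $\varphi(x)\mapsto-\varphi(-x)$. We may thus assume that $0\le\phi\le1$. With $\tau=\E[\phi(w+r)-\phi(w)]$, we then have
\[
\tau\ge J/6,\qquad P\phi^2\le2\tau .
\]

For $a\in\mathcal A_r$, set $\pi_a=\phi(a)-\phi(a-r)$. These weights add up to at most one, so $\varphi(x)=\sum_a\pi_ag(\frac{x-a}r)$ belongs to $\Phi_r$. Let $\omega=P(r\varphi')$ and $R=4\eta+5\eta^2/r$. The grid $\mathcal A_r$ contains every multiple of $r$ of magnitude at most $R+2r$, and $g'\ge1/18$ on $[-2,2]$. Thus, for $|x|\le R$,
\[
\phi(x+r)-\phi(x)\le\sum_{x<a<x+2r}\pi_a\le18\,r\varphi'(x).
\]
By Chebyshev's inequality and~\eqref{eq:Jbasic}, $\PP(|w|>R)\le\eta^2/R^2\le J/12\le\tau/2$. Taking expectations gives $\tau\le18\omega+\tau/2$, and hence $\omega\ge\tau/36\ge J/216$.

Finally, $\sum_{a\le x}\pi_a\le\phi(x)$, and $g^2=g'/2$ on the negative half-line. The Cauchy--Schwarz inequality gives
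\[
\varphi(x)^2\le2\phi(x)^2+2\sum_{a>x}\pi_a\,g\Big(\frac{x-a}r\Big)^2\le2\phi(x)^2+r\varphi'(x).
\]
Thus $P\varphi^2\le4\tau+\omega\le145\omega$. The score $\varphi_0=\varphi/580$ belongs to $\Phi_r$ and satisfies $P(r\varphi_0'-2\varphi_0^2)\ge\omega/1160\ge J/c$.\qed

\subsection{Proof of Lemma~\ref{l:lc}}\label{p:lc}

We use two standard facts~\cite{LV}: marginals of log-concave functions are log-concave, and a log-concave density on the line satisfies $\sup f\le1/\sigma_f$. We take $f$ to be upper semicontinuous.

(a) The objective in~\eqref{eq:J} equals $\int\big[2\phi(f_r-f)-\phi^2(f_r+f)\big]$. Its pointwise maximizer is $\phi=(f_r-f)/(f_r+f)$. By log-concavity, this function is nondecreasing on the set where $f_r+f>0$, and it extends to a nondecreasing function on the line. Therefore
\[
J(r)=\int\frac{(f_r-f)^2}{f_r+f}=\int\big(\sqrt{f_r}-\sqrt f\big)^2\,\frac{(\sqrt{f_r}+\sqrt f)^2}{f_r+f},
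\]
which lies between $\cH(r)$ and $2\cH(r)$. Since $f$ is unimodal, its total variation is $2\sup f$. Hence $\cH(r)\le\int|f_r-f|\le2r\sup f\le2r/\sigma_f$.

(b) The affinity $\Lambda(h)=\int\sqrt{ff_h}=1-\cH(h)/2$ is even and log-concave, and $\Lambda(0)=1$. Consequently, $\cH$ is nondecreasing in $|h|$, and
\[
\Lambda(tr)\le\Lambda(r)^t\le e^{-t\cH(r)/2}\qquad(t\ge1).
\]
The first claim follows from $1/(1-e^{-y})\le1+1/y$ for $y>0$. For the second, monotonicity and the triangle inequality in $L^2$ give $\sqrt{\cH(h)}\le\lceil|h|/r\rceil\sqrt{\cH(r)}$.

(c) Define $q(x)=\int f_a(x)\,\frac1{2r}e^{-|a|/r}\,da$. By convexity of the squared Hellinger distance and part (b),
\begin{equation}\label{eq:hq}
\int\big(\sqrt{f_h}-\sqrt q\big)^2\le\int\cH(h-a)\frac{e^{-|a|/r}}{2r}\,da\le c(1+|h|/r)^2\cH(r).
\end{equation}

We next bound $f_h/q$. Let $l$ be the length of the interval $\{f\ge e^{-1}\sup f\}$. By log-concavity, the interval $\{f\ge e^{-t}\sup f\}$ has length at most $\max\{1,t\}\,l$. Hence
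\[
1=\int f\le\sup f\int_0^\infty e^{-t}\max\{1,t\}\,l\,dt\le2l,
\]
so $l\ge1/2\ge r$. For any $x$ with $f(x)>0$, the interval $\{f\ge f(x)/e\}$ contains $x$ and has length at least $r$. It therefore contains an interval of length $r/2$ with endpoint $x$. This gives $q(x)\ge f(x)/(4e^{3/2})\ge f(x)/18$. The form of the kernel also gives $q(x)\ge e^{-|h|/r}q(x-h)$, and so $f_h\le18e^{|h|/r}q$.

The elementary inequality
\[
y\log y-y+1\le c\big(1+\max\{0,\log y\}\big)(\sqrt y-1)^2\qquad(y\ge0)
\]
holds because the ratio of its two sides is continuous and has finite limits at $0$, $1$, and $\infty$. Apply it with $y=f_h/q$ and integrate against $q$. The result is
\[
\mathrm{KL}(f_h\,\|\,q)\le c(1+|h|/r)\int\big(\sqrt{f_h}-\sqrt q\big)^2,
\]
and~\eqref{eq:hq} completes the proof.\qed

\end{document}
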